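\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\dd}{{\rm d}}

\begin{document}
\title{On Normal Mixtures with a Nonlinear Variance Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu (2011) showed that a normal variance-mean mixture is unimodal whenever its mixing density is. We determine how far this extends to mixtures of ${\rm N}(x,v(x))$, where $v$ is positive and continuous on an unbounded interval. Unimodality is always preserved iff $v$ is affine. If $v$ increases on $(0,\infty)$ and is not eventually affine, then unimodal mixing densities produce arbitrarily many modes. We then allow mixing densities with respect to any nonatomic, locally finite measure of full support. If $v$ increases strictly from $0$ to $\infty$ on $(0,\infty)$ and is $O(x^\alpha)$ for some $\alpha<2$, then up to scale only one such measure can preserve unimodality. It comes from a Brownian last exit time, and we give an exact criterion for its success. For fractional Brownian motion with nonzero drift, the criterion holds iff the Hurst index is at most $1/2$.
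\end{abstract}

\section{Introduction}
A normal mixture with variance function $v$ is the distribution of
\begin{equation}
\label{mix}
Y=X+\sqrt{v(X)}\,Z.
\end{equation}
Here $X$ takes values in an open interval $I$, the function $v:I\to(0,\infty)$ is continuous, and $Z$ is a standard normal variable independent of $X$. If $X$ has density $g$, then $Y$ has density
$$f(y)=\int_I k(x,y)g(x)\,\dd x,\qquad k(x,y)\equiv\frac{1}{\sqrt{2\pi v(x)}}\exp\left[-\frac{(y-x)^2}{2v(x)}\right].$$
This is the usual model for an unbiased measurement whose error variance depends on the quantity measured. Up to a linear transformation, the choice $v(x)=\sigma^2x$ gives the skewed normal variance-mean mixtures (Barndorff-Nielsen, Kent and S{\o}rensen 1982). The choice $v(x)=\sigma^2x^{2H}$ gives a fractional Brownian motion with drift, observed at an independent time $X$.

We call a function unimodal if its upper level sets are intervals, and we use ``increasing'' and ``decreasing'' in the weak sense. Two results guarantee that $f$ is unimodal whenever $g$ is. Ibragimov (1956) covers constant $v$, and Yu (2011, Theorem~1(i)) covers $v(x)=\sigma^2x$ on $(0,\infty)$. Yu's proof combines total positivity with the identity
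\begin{equation}
\label{yu}
\int_0^\infty k(x,y)\,\dd x=1,\qquad y\geq 0.
\end{equation}
One might regard (\ref{yu}) as a convenience, and expect the conclusion to survive for any sufficiently regular $v$. Our first result shows that it survives for no other $v$.

\begin{theorem}
\label{thm1}
Suppose $I$ is unbounded. Then $f$ is unimodal for every unimodal density $g$ on $I$ iff $v$ is affine.
\end{theorem}

No smoothness, monotonicity or growth condition is imposed on the continuous function $v$. The condition on $I$ cannot be dropped. If $I$ has length $\ell$ and $v\geq\ell^2$, then each $k(x,\cdot)$ is concave on $I$, increasing to its left and decreasing to its right, so every mixture is unimodal.

For increasing $v$ the failure is as severe as a bound on the number of modes can detect.

\begin{theorem}
\label{thm2}
Suppose $I$ is unbounded above, and $v$ is increasing but is not affine on any half-line $[a,\infty)$. Then for every $n$ there is a unimodal density $g$ such that $f$ has at least $n$ strict local maxima. One may take $g$ to be a monotone step function on a compact interval, vanishing elsewhere.
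\end{theorem}

In practical terms, when $v$ is affine, several modes in the density of $Y$ prove that the density of $X$ is not unimodal. When $v(x)=x^{0.99}$ or $v(x)=x^{1.01}$, no finite number of modes proves this.

There is still room for an extension. Yu's multivariate theorem assumes that a weighted version of $g$ is unimodal, and a suitable weight might also rescue (\ref{mix}). Section~2 settles this question for $v$ increasing strictly from $0$ to $\infty$ on $(0,\infty)$ with growth $O(x^\alpha)$, $\alpha<2$. Within this class, Yu's theorem extends in exactly one way to every concave $v$. It does not extend in any such way to $v(x)=x^\alpha$ with $1<\alpha<2$.

The closest earlier work gives sufficient conditions. Besides Ibragimov (1956) and Yu (2011), see Holgate (1970) and Bertin and Theodorescu (1995) for discrete mixtures, and Karlin (1968) and Karp, Vishnyakova and Zhang (2024) for sign regular kernels. For $v(x)=\sigma^2x^2$ the variable $Y$ is a product of independent factors, a setting studied by Cuculescu and Theodorescu (1998). Sato (1993) constructs convolutions of unimodal laws with many modes, but the factors there cannot be normal. Kashyap and Krishnapur (2020) construct normal mixtures with many modes, without a shape constraint on the mixing law. We know of no earlier converse to Yu's theorem in terms of the variance function.

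All proofs are in Section~3. The main step is to show that preservation of unimodality forces a whole family of identities like (\ref{yu}).

\section{Other Reference Measures}
By a reference measure we mean a nonatomic measure $\omega$ on $I$ that gives finite positive mass to every nondegenerate compact subinterval. We call $\omega$ {\it admissible} for $v$ if
$$f(y)=\int_I k(x,y)g(x)\,\omega(\dd x)$$
is unimodal whenever $g$ is a unimodal probability density with respect to $\omega$. Reference measures are exactly the images of Lebesgue measure under increasing homeomorphisms $\phi$ from an open interval onto $I$. Thus an admissible measure is a change of clock $\phi$ such that $X=\phi(T)$ makes $Y$ unimodal for every $T$ with a unimodal density.

In this section we assume that $I=(0,\infty)$ and
\begin{equation}
\label{cond}
\begin{array}{l}
v\mbox{ is strictly increasing},\quad v(0+)=0,\quad v(\infty)=\infty,\\
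v(x)=O(x^\alpha)\mbox{ as }x\to\infty\mbox{ for some }\alpha<2.
\end{array}
\end{equation}
Let $m$ be the inverse of $v$, with $m(0)=0$. Let $B$ be a Brownian motion that starts at $y$ under $P_y$. By (\ref{cond}), $B_t-m(t)\to-\infty$ almost surely, so the last exit time
$$\Lambda=\sup\{t\geq0:\ B_t\geq m(t)\}\qquad(\sup\emptyset=0)$$
is finite. Define
$$\omega_v(\dd x)=\frac{P_0(m(\Lambda)\in\dd x)}{k(x,0)},\qquad x>0.$$
For a standard Brownian motion $W$ and $a>0$, define also
\begin{align*}
S_a&=\sup_{t\geq0}\left\{W_t+a-m(v(a)+t)\right\},\\
\Gamma(a)&=E\left[\left(1-\frac{aS_a}{v(a)}\right)\exp\left(\frac{2aS_a-S_a^2}{2v(a)}\right)\right].
\end{align*}

\begin{theorem}
\label{thm3}
Assume (\ref{cond}). Then $\omega_v$ is a reference measure, and the following hold.
\begin{itemize}
\item[i]
Every admissible measure is a constant multiple of $\omega_v$.
\item[ii]
The measure $\omega_v$ is admissible iff $\Gamma(a)\geq0$ for all $a>0$.
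\item[iii]
If $v(x)/x$ decreases, and in particular if $v$ is concave, then $\omega_v$ is admissible.
\item[iv]
If $v$ is continuously differentiable and $xv'(x)/v(x)$ has a limit in $(1,2)$ as $x\to\infty$, then no measure is admissible.
\end{itemize}
\end{theorem}

For power laws, Theorems~\ref{thm2} and \ref{thm3} place Yu's theorem at the endpoint of what is possible.

\begin{corollary}
\label{coro1}
Let $Y=\mu+\beta X+\sigma X^HZ$, where $X>0$, $\beta\neq0$, $\sigma>0$ and $0<H<1$.
\begin{itemize}
\item[i]
If $H\neq1/2$, then unimodal Lebesgue densities for $X$ yield densities for $Y$ with arbitrarily many modes.
\item[ii]
If $H\leq1/2$, then there is exactly one admissible measure, up to scale.
\item[iii]
If $H>1/2$, then there is none.
\end{itemize}
\end{corollary}

Uniqueness also bears on the $p$-variate mixture $Y=\mu+\beta X+\sqrt{X}AZ$, where $A$ is nonsingular and $Z\sim{\rm N}(0,I_p)$. Yu (2011, Theorem~2(i)) shows that the density of $Y$ has a single local maximum if $x^{-(p-1)/2}g(x)$ is unimodal. No other weight will do.

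\begin{corollary}
\label{coro2}
In the $p$-variate model fix $\beta\neq0$, and let $w$ be positive and continuous on $(0,\infty)$. Suppose the density of $Y$ has only one local maximum whenever $wg$ is unimodal. Then $w(x)$ is a constant multiple of $x^{-(p-1)/2}$.
\end{corollary}

Our results concern unimodality only. We do not determine which variance functions preserve log-concavity.

\section{Derivation of Main Results}
After a reflection we may assume that $I$ is unbounded above. Write $\varphi_s$ for the ${\rm N}(0,s)$ density, $\Phi$ for the standard normal distribution function, and $k'=\partial k/\partial y=(x-y)k/v(x)$. The letter $C$ denotes constants that may change from line to line. Because $z\varphi_1(z)$ and $z^3\varphi_1(z)$ are less than one,
\begin{equation}
\label{bounds}
k(x,y)\leq\frac{1}{|x-y|},\qquad k(x,y)\leq\frac{v(x)}{|x-y|^3},\qquad |k'(x,y)|\leq\frac{1}{(x-y)^2}.
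\end{equation}
Because $k(x,\cdot)$ increases to the left of $x$,
\begin{equation}
\label{ratio}
k'(x,y_2)\geq\frac{x-y_2}{x-y_1}\,k'(x,y_1)>0,\qquad y_1<y_2<x.
\end{equation}

Increasing limits of unimodal functions are unimodal. Hence admissibility need only be tested on bounded $g$ with compact support in $I$, and normalization is irrelevant. For such $g$ the function $f$ is real analytic. It is unimodal iff there are no $y_1<y_2$ with $f'(y_1)<0<f'(y_2)$.

Given a reference measure $\omega$ and $a<b$ in $I$, put
$$U_{a,b}(y)=\int_a^bk(x,y)\,\omega(\dd x),\qquad U_a=U_{a,\infty},\qquad Q_a(y)=\int_a^\infty k'(x,y)\,\omega(\dd x).$$
For Lebesgue measure, (\ref{bounds}) shows that the last integral always converges, locally uniformly in $y$.

\begin{lemma}
\label{lem1}
Let $\omega$ be admissible and let $a<b$ lie in $I$.
\begin{itemize}
\item[i]
If $y_1<y_2<b$ and $U'_{a,b}(y_1)<0$, then
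$U'_{a,b}(y_2)\leq U'_{a,b}(y_1)\,k'(b,y_2)/k'(b,y_1)$.
\item[ii]
If $a<y_1<y_2$, then
$U'_{a,b}(y_2)\leq\max\{U'_{a,b}(y_1),0\}\,|k'(a,y_2)|/|k'(a,y_1)|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $e\in\{a,b\}$ and $t\geq0$. If $J\subset[a,b]$ is an interval containing $e$, then $1_{[a,b]}+t1_J/\omega(J)$ is unimodal. Shrinking $J$ to $e$, we see that $U'_{a,b}+tk'(e,\cdot)$ cannot be negative at $y_1$ and positive at $y_2$. For (i), take $e=b$ and let $t$ increase to $-U'_{a,b}(y_1)/k'(b,y_1)$. For (ii), take $e=a$ and let $t$ decrease to $\max\{U'_{a,b}(y_1),0\}/|k'(a,y_1)|$.
\end{proof}

\begin{lemma}
\label{lem2}
Let $\omega$ be admissible. Suppose either that $\omega$ is Lebesgue measure, or that $v(x)=O(x^\alpha)$ for some $\alpha<2$. Then for each $a\in I$ the integral $Q_a$ converges locally uniformly, $Q_a\geq0$, and
\begin{equation}
\label{decay}
Q_a(y)=O(|k'(a,y)|),\qquad y\to\infty.
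\end{equation}
In the second case $U_a$ is also finite.
\end{lemma}

\begin{proof}
Let $y_1=a+1$, and take any $y_2>y_1$ so large that $|k'(a,y_2)|\leq|k'(a,y_1)|/4$. For $b>2y_2-y_1$ put $T_b(y)=\int_{2y_2-y_1}^bk'(x,y)\,\omega(\dd x)$. By (\ref{ratio}), $0\leq T_b(y_1)\leq2T_b(y_2)$. Lemma~\ref{lem1}(ii) gives
$$T_b(y_2)\leq C+T_b(y_1)/4\leq C+T_b(y_2)/2,$$
with $C$ independent of $b$. Thus $Q_a(y_2)$ converges. Since $y_2$ can be arbitrarily large, (\ref{ratio}) yields locally uniform convergence on $\mathbf{R}$. Letting $b\to\infty$ in Lemma~\ref{lem1}(ii), we get $Q_a(y)\leq C|k'(a,y)|$ for $y>y_1$. It remains to treat $U_a$ and the sign of $Q_a$.

Suppose $v(x)=O(x^\alpha)$, and write $u_b=U_{a,b}(y_1)$. Integrating Lemma~\ref{lem1}(ii) gives $U_{a,b}(y)\leq u_b+C$ for all $y\geq y_1$ and all $b$. If $j$ is large and $x\in J_j\equiv[2^j,2^{j+1}]$, then $k(x,\cdot)$ has mass at least $1/4$ on $[2^j,2^{j+2}]$. Therefore
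$$\omega(J_j\cap[a,b])\leq12\cdot2^j(u_b+C).$$
By (\ref{bounds}), $k(x,y_1)=O(2^{j(\alpha-3)})$ on $J_j$. As $\sum_j2^{j(\alpha-2)}<\infty$, there is a $j_0$, independent of $b$, such that the intervals $J_j$ with $j\geq j_0$ contribute at most $(u_b+C)/2$ to $u_b$. So $u_b$ is bounded. Since $U'_{a,b}\to Q_a$ locally uniformly, $U_a$ is finite everywhere.

For Lebesgue measure, (\ref{bounds}) gives $U_{a,b}(y)=O(\log b)$ for fixed $y$. In both cases, then, $U_{a,b}(y)=o(b)$. Suppose $Q_a(y_0)<-\delta<0$. For large $b$, Lemma~\ref{lem1}(i) and (\ref{ratio}) yield
$$U'_{a,b}(y)\leq-\delta\,\frac{b-y}{b-y_0},\qquad y_0<y<b.$$
Integration gives $U_{a,b}(y_0)\geq\delta(b-y_0)/2$, a contradiction.
\end{proof}

The next lemma turns the estimate (\ref{decay}) into an exact identity. Its proof is the Phragm\'{e}n--Lindel\"{o}f argument behind the uncertainty principle of Hardy (1933). When $v$ increases, we define
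$$\mu_a=\int_a^\infty{\rm N}\big(x-a,\ v(x)-v(a)\big)\,\omega(\dd x),$$
where a normal law with variance zero is a point mass. Note that $U_a(a+y)=(\mu_a*\varphi_{v(a)})(y)$.

\begin{lemma}
\label{lem3}
Suppose $v$ increases on $[a,\infty)$, $U_a$ is finite with derivative $Q_a$, and (\ref{decay}) holds. Then $c=\lim_{y\to\infty}U_a(y)$ exists and is positive, and $\mu_a$ has constant density $c$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
Put $s=v(a)$. Integrating (\ref{decay}) gives $U_a(a+y)=c+O(\varphi_s(y))$ for $y\geq0$, with $c\geq0$. Let $\nu(\dd z)=\mu_a(\dd z)-c\,\dd z$. For real $\xi$,
$$\int_{\mathbf{R}}e^{\xi z-z^2/(2s)}\,\nu(\dd z)=\frac{U_a(a+s\xi)-c}{\varphi_s(s\xi)}.$$
This is bounded for $\xi\geq0$, and so is the part of the integral over $(-\infty,0]$. Hence the entire function
$$F(\zeta)=\int_{(0,\infty)}e^{\zeta z-z^2/(2s)}\,\nu(\dd z),\qquad\zeta=\xi+{\rm i}\eta,$$
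is bounded on the positive real axis. It is clearly bounded for $\xi\leq0$. Bounding $|\nu|$ by $\mu_a(\dd z)+c\,\dd z$, we also have $|F(\zeta)|\leq Ce^{s\xi^2/2}$ for $\xi\geq0$.

For $\epsilon>0$ consider $F(\zeta)e^{{\rm i}\epsilon\zeta^2}$ on the first quadrant. Its modulus is $|F(\zeta)|e^{-2\epsilon\xi\eta}$. This is at most $C$, independently of $\epsilon$, on the real axis and wherever $4\epsilon\eta\geq s\xi$. The remaining sector has opening less than $\pi/2$, and the function has order at most two. By the Phragm\'{e}n--Lindel\"{o}f principle the same bound holds there. Letting $\epsilon\to0$ and using $F(\bar\zeta)=\overline{F(\zeta)}$, we find that $F$ is bounded, hence constant. Since $F(\xi)\to0$ as $\xi\to-\infty$, we have $F=0$. Uniqueness of Fourier transforms gives $\nu=0$ on $(0,\infty)$. Finally, $c>0$ because $\mu_a((0,\infty))>0$.
\end{proof}

The constant $c$ does not depend on $a$, because $U_{a,b}(y)\to0$ as $y\to\infty$. For Lebesgue measure, the identities of Lemma~\ref{lem3} determine the form of $v$.

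\begin{proposition}
\label{prop1}
Let $\omega$ be Lebesgue measure and $a_0\in I$. If $v$ increases on $[a_0,\infty)$ and (\ref{decay}) holds for every $a\geq a_0$, then $v$ is affine on $[a_0,\infty)$.
\end{proposition}

\begin{proof}
Translate so that $a_0=0$. For $a\geq0$ and $r>0$ put
$$D_a(r)=v(a+r)-v(a),\qquad Y_{a,r}=r+\sqrt{D_a(r)}\,Z,\qquad\tau(r)=\sqrt{v(r)}/r.$$
Thus $\mu_a(\cdot)=\int_0^\infty P(Y_{a,r}\in\cdot)\,\dd r$.

{\it Step 1: $U_0$ is finite.} By (\ref{decay}), the quantity
$$\int_0^yQ_0(t)\,\dd t=\int_0^\infty[k(x,y)-k(x,0)]\,\dd x$$
is bounded for $y\geq0$. By (\ref{bounds}), for $K\geq4$ and $0<L\leq y\leq2L$,
\begin{equation}
\label{tail}
\int_{KL}^\infty|k(x,y)-k(x,0)|\,\dd x\leq\frac{2}{K-2}.
\end{equation}
Take $K=4$ and average over $y\in[L,2L]$. This gives
$$\int_0^{4L}k(x,0)\,\dd x\leq C+\frac1L\int_0^{4L}\int_L^{2L}k(x,y)\,\dd y\,\dd x\leq C+4.$$
Hence $U_0(0)<\infty$. It follows that each $U_a$ is finite with derivative $Q_a$, and Lemma~\ref{lem3} applies for all $a\geq0$.

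{\it Step 2: $\tau(x)\to0$ and $c=1$.} We have
\begin{equation}
\label{logint}
U_0(0)=\int_0^\infty\frac{\varphi_1(1/\tau(x))}{\tau(x)}\,\frac{\dd x}{x}<\infty.
\end{equation}
Fix $0<t_1<t_2$. Since $x\tau(x)$ increases, a passage of $\tau$ from $t_2$ down to $t_1$ occupies an interval of length at least $\log(t_2/t_1)$ in the variable $\log x$. By (\ref{logint}) there are only finitely many such passages. Hence $\tau$ has a limit in $[0,\infty]$, and by (\ref{logint}) again the limit is $0$ or $\infty$.

Now $c=\lim_{L\to\infty}L^{-1}\int_L^{2L}U_0(y)\,\dd y$. By (\ref{tail}), the range $x>KL$ contributes at most $2/(K-2)+o(1)$ to this average. The range $x\leq KL$ contributes
$$\int_0^KP\big(1<t+t\tau(Lt)Z<2\big)\,\dd t,$$
which tends to $1$ if $\tau\to0$ and to $0$ if $\tau\to\infty$. Since $K$ is arbitrary and $c>0$, the claim follows.

{\it Step 3: $v(x)=O(x)$.} Let $L$ be large and $\chi(y)=(L-y)1_{(0,L)}(y)$. Since $\mu_0$ has density one on $(0,\infty)$,
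$$\int_0^\infty E\chi(Y_{0,r})\,\dd r=\int_0^L(L-r)\,\dd r.$$
For $r\leq L$ use $\chi(y)\geq(L-y)-(L-y)1_{\{y\leq0\}}$ and $EY_{0,r}=r$. We obtain
\begin{equation}
\label{balance}
\int_L^\infty E\chi(Y_{0,r})\,\dd r\leq\int_0^LE\left[(L-Y_{0,r})1_{\{Y_{0,r}\leq0\}}\right]\dd r.
\end{equation}
On the right, $L-Y_{0,r}\leq L(1+|Z|)$, and $Y_{0,r}\leq0$ implies $|Z|\geq1/\tau(r)$. So the right side is at most $CLG(L)$, where $G(L)=1+\int_1^L\tau(r)^4\,\dd r$. On the left, put $d=\sqrt{D_0(L)}$. If $L\leq r\leq L+d$ and $-3<Z<-2$, then $0<Y_{0,r}\leq L-d$, because $\tau(r)<1/3$ and $D_0(r)\geq d^2$. So the left side is at least $[\Phi(3)-\Phi(2)]D_0(L)$. Hence (\ref{balance}) yields
$$v(L)\leq CLG(L),\qquad\mbox{that is,}\qquad\tau(L)^2\leq CG(L)/L.$$
Since $\tau\to0$, we get $G'(L)=\tau(L)^4=o(G(L)/L)$, and so $G(L)=O(L^{1/4})$. Then $\tau(L)^4=O(L^{-3/2})$. Thus $G$ is bounded and $v(L)=O(L)$.

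{\it Step 4: two conserved quantities.} Let $\lambda_a$ be the restriction of $\mu_a$ to $(-\infty,0]$. Its mass and first absolute moment are
$$\kappa(a)=\int_0^\infty P(Y_{a,r}\leq0)\,\dd r,\qquad\rho(a)=\int_0^\infty E\max\{-Y_{a,r},0\}\,\dd r.$$
Both are finite by Step 3. Lemma~\ref{lem3} gives
$$U_a(y)-1_{\{y>a\}}=\left[\Phi\left(\frac{y-a}{\sqrt{v(a)}}\right)-1_{\{y>a\}}\right]+(\lambda_a*\varphi_{v(a)})(y-a).$$
This function of $y$ has integral $\kappa(a)$ and first moment $-v(a)/2+a\kappa(a)-\rho(a)$. The difference between the functions for $a$ and for $b>a$ is $U_{a,b}-1_{(a,b]}$, whose integral and first moment vanish. Therefore $\kappa(a)$ is a constant $\kappa$, and for some constant $C_0$,
\begin{equation}
\label{psi}
\psi(a)\equiv v(a)-2\kappa a=C_0-2\rho(a),\qquad a\geq0.
\end{equation}

{\it Step 5: $\psi$ is constant.} If $1\leq r\leq\sqrt{D_a(1)}$, then $P(Y_{a,r}\leq0)\geq\Phi(-1)$. Hence $\sqrt{D_a(1)}\leq1+\kappa/\Phi(-1)$ for all $a$, and so $D_a(r)\leq C(1+r)$ uniformly in $a$. This shows that $\rho$ and $\psi$ are bounded, and it justifies dominated convergence below.

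Let $N(r,D)=P(r+\sqrt{D}Z\leq0)$, which is continuous and strictly increasing in $D\geq0$. A direct calculation gives $\int_0^\infty N(r,2\kappa r)\,\dd r=\kappa$. Thus
$$\int_0^\infty\big[N(r,D_a(r))-N(r,2\kappa r)\big]\,\dd r=0,\qquad D_a(r)=2\kappa r+\psi(a+r)-\psi(a).$$
Choose $a_n$ with $\psi(a_n)\to\sup\psi$. For $a=a_n$ the positive part of the integrand tends to zero pointwise, hence in $L^1$. Because the integral is zero, the negative part also tends to zero in $L^1$. Along a subsequence, therefore, $D_{a_n}(r)\to2\kappa r$ for almost every $r$, and
$$\rho(a_n)\to\rho_*\equiv\int_0^\infty E\max\{-r-\sqrt{2\kappa r}Z,0\}\,\dd r.$$
By (\ref{psi}), $\sup\psi=C_0-2\rho_*$. The same argument, with positive and negative parts exchanged, gives $\inf\psi=C_0-2\rho_*$. So $\psi$ is constant and $v$ is affine.
\end{proof}

{\bf Remark}. Step 5 is a maximum principle argument in the spirit of Choquet and Deny (1960). Lemma~\ref{lem3} says that a heat potential is constant on one side of the curve that carries it. For Lebesgue measure this is a free boundary condition of Stefan type, and affine $v$ corresponds to a travelling wave. See Caffarelli, Petrosyan and Shahgholian (2004) for related classification results, which we do not use.

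\begin{proof}[Proof of Theorem~\ref{thm1}]
If $v$ is affine, a translation and possibly a reflection reduce the claim to the results of Ibragimov and Yu quoted in Section~1. Conversely, suppose Lebesgue measure is admissible. For $a<b$ in $I$ and $y>b$, Lemma~\ref{lem2} gives
$$\int_a^b|k'(x,y)|\,\dd x=Q_b(y)-Q_a(y)\leq Q_b(y)=O(|k'(b,y)|),\qquad y\to\infty.$$
If $v(a)>s>v(b)$, then by continuity the left side is eventually at least a positive multiple of $\varphi_s(y-a)$, which is impossible. Hence $v$ is increasing. By Lemma~\ref{lem2} and Proposition~\ref{prop1}, it is affine on $[a_0,\infty)$ for every $a_0\in I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Let $\omega$ be Lebesgue measure, fix $a_0\in I$, and write $Q=Q_{a_0}$. Since $v$ increases, for each $b\geq a_0$ we have
\begin{equation}
\label{dom}
\sup_{a_0\leq x\leq b}|k'(x,y)|=O(|k'(b,y)|),\qquad y\to\infty.
\end{equation}
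If $Q(y)=O(|k'(b,y)|)$ for some $b$, then (\ref{dom}) gives (\ref{decay}) for all $a\geq b$. By Proposition~\ref{prop1} this contradicts the assumption on $v$. Using (\ref{dom}) again, we are left with two cases:
\begin{itemize}
\item[(a)]
$\limsup_{y\to\infty}Q(y)/|k'(b,y)|=\infty$ for every $b\geq a_0$;
\item[(b)]
$\liminf_{y\to\infty}Q(y)/|k'(b,y)|=-\infty$ for every $b\geq a_0$.
\end{itemize}
For a step function $g$ write $q_g(y)=\int k'(x,y)g(x)\,\dd x$. In each case we construct $g$ together with a finite set $F$ on which $q_g$ has the strict signs $+,-,+,\ldots,-,+$. We start with $F=\{a_0-1\}$ and add two points at a time.

In case (a), start with $g=1_{[a_0,a_0+1]}$. Suppose $g$ is a positive decreasing step function on $[a_0,b]$ that vanishes elsewhere. Choose $y_1$ larger than $b$ and $\max F$, so that $q_g(y_1)<0$. For small $\epsilon>0$ the function $q_g+\epsilon Q$ has the same signs as $q_g$ on $F\cup\{y_1\}$. By (a) and (\ref{dom}), it is positive at some $y_2>y_1$. These signs persist if $Q$ is replaced by $U'_{a_0,b'}$ with $b'>b$ large. Replace $g$ by $g+\epsilon1_{[a_0,b']}$, and add $y_1,y_2$ to $F$.

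In case (b), start with $g=1_{[a_0,\infty)}$. Suppose $g$ is a positive increasing function on $[a_0,\infty)$ with finitely many steps that vanishes elsewhere. By (b) and (\ref{dom}), $q_g(y_1)<0$ for some $y_1>\max F$. Let $\delta$ be the minimum of $|q_g|$ on $F\cup\{y_1\}$. Splitting the integral below at $x=2L$ and using (\ref{bounds}), we get for large $L$
$$\int_{y_1}^Lq_g(y)\,\dd y=\int g(x)[k(x,L)-k(x,y_1)]\,\dd x\geq-C\log L.$$
Hence $q_g(y_2)>-\delta/4$ for some $y_2>y_1$. By (\ref{ratio}), for large $a$ we have $0<Q_a(y)\leq2Q_a(y_2)$ on $F\cup\{y_1\}$. Add $\delta1_{[a,\infty)}/(3Q_a(y_2))$ to $g$. This changes $q_g$ by at most $2\delta/3$ on $F\cup\{y_1\}$ and makes $q_g(y_2)$ positive. Add $y_1,y_2$ to $F$. After the last step, truncate $g$ so far to the right that the signs on $F$ are unchanged.

In either case, $n$ steps and normalization give a density $g$ of the stated form for which $f'$ passes from positive to negative at least $n$ times. The resulting local maxima are strict because $f$ is analytic.
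\end{proof}

The next proof starts from a last exit formula of the kind found by Chung (1973); see Salminen (1988) for moving boundaries. We include a derivation. Space-time Brownian motion is also used by Nguyen and Nguyen (2026), who study identifiability of normal mixtures.

\begin{proof}[Proof of Theorem~\ref{thm3}]
For $0<s<t$ the event $\{s<\Lambda\leq t\}$ depends only on the path from time $s$ on. By the Markov property,
$$P_y(s<\Lambda\leq t)=E_0\left[e^{yB_s/s-y^2/(2s)}1_{\{s<\Lambda\leq t\}}\right].$$
Sum this over a partition of a compact subinterval of $(0,\infty)$ and let the mesh tend to zero. On $\{\Lambda>0\}$ we have $B_\Lambda=m(\Lambda)$. Dominated convergence therefore gives
\begin{equation}
\label{exit}
P_y(m(\Lambda)\in\dd x)=\frac{k(x,y)}{k(x,0)}\,P_0(m(\Lambda)\in\dd x)=k(x,y)\,\omega_v(\dd x),\qquad x>0.
\end{equation}
The measure $\omega_v$ is finite on compact sets. It has no atoms, since $P_0(B_s=m(s))=0$. It charges every interval, since with positive probability $B_s>m(s)$ and $B$ stays below $m$ from time $t$ on. So it is a reference measure.

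Let $s=v(a)$, and construct $S_a$ from $W_t=B_{s+t}-B_s$. Then $\Lambda\geq s$ iff $B_s+S_a\geq a$, and (\ref{exit}) gives
\begin{equation}
\label{Ua}
\int_a^\infty k(x,y)\,\omega_v(\dd x)=P_y(B_s+S_a\geq a)=E\,\Phi\left(\frac{y-a+S_a}{\sqrt{s}}\right).
\end{equation}

For part (i), let $\omega$ be admissible, and put
$$u(z,t)=\int_{m(t)}^\infty\varphi_{v(x)-t}(x-z)\,\omega(\dd x),\qquad t>0,\ z>m(t).$$
By Lemmas~\ref{lem2} and \ref{lem3}, there is a $c>0$ such that, for each $t$, $u(z,t)=c$ for almost every $z>m(t)$. Given a compact set of values $z>m(t)$, choose $z_1$ to its right with $u(z_1,t)<\infty$. On this set the integrand is uniformly bounded for $x\leq z_1$, and is at most $\varphi_{v(x)-t}(x-z_1)$ for $x>z_1$. Hence $u(\cdot,t)$ is continuous, and $u=c$ everywhere on its domain.

Fix $a>0$, put $s=v(a)$, and let $T=\inf\{t\geq s:\ B_t\geq m(t)+\epsilon\}$ for $\epsilon>0$. By Tonelli's theorem and the strong Markov property,
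\begin{align*}
cP_0(T<\infty)&=E_0\left[u(B_T,T)1_{\{T<\infty\}}\right]\\
&=\int_a^\infty E_0\left[\varphi_{v(x)-T}(x-B_T)1_{\{T<v(x)\}}\right]\omega(\dd x)\\
&=\int_a^\infty k(x,0)\,P_0\big(T<v(x)\mid B_{v(x)}=x\big)\,\omega(\dd x),
\end{align*}
where the conditional law is that of a Brownian bridge. Almost surely this bridge exceeds its endpoint $x$ at times arbitrarily close to $v(x)$, and $m<x$ before time $v(x)$. So for $x>a$ the conditional probability increases to one as $\epsilon\downarrow0$. The left side tends to $cP_0(B_s+S_a>a)$. By (\ref{Ua}),
$$\int_a^\infty k(x,0)\,\omega(\dd x)=c\int_a^\infty k(x,0)\,\omega_v(\dd x),\qquad a>0.$$
Thus $\omega=c\,\omega_v$, which is part (i).

From now on let $\omega=\omega_v$. Differentiating (\ref{Ua}), with $s=v(a)$, gives
\begin{equation}
\label{Qa}
U_a'(y)=E\varphi_s(y-a+S_a)=k(a,y)M_a(\theta),\qquad\theta=\frac{a-y}{s},
\end{equation}
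where $M_a(\theta)=E\exp[\theta S_a-S_a^2/(2s)]$. Define
$$h(a,y)=\frac{k'(a,y)}{U_a'(y)}=\frac{\theta}{M_a(\theta)}.$$
The derivative of $\theta/M_a(\theta)$ has the sign of $M_a(\theta)-\theta M_a'(\theta)$. Since $S_a\geq0$, this expression is positive for $\theta\leq0$. It decreases for $\theta\geq0$, and it equals $\Gamma(a)$ at $\theta=a/s$. Hence the following three statements are equivalent: $\Gamma(a)\geq0$; $h(a,\cdot)$ decreases on $(0,a)$; $h(a,\cdot)$ decreases on $[0,\infty)$.

Suppose $\omega_v$ is admissible. By (\ref{Qa}), $0<U_a'(y)\leq\varphi_{v(a)}(y-a)$ for $y>a$. So for $y>0$ we have $U'_{a,b}(y)\to-U_b'(y)<0$ as $a\downarrow0$. In this limit, Lemma~\ref{lem1}(i) says that $h(b,\cdot)$ decreases on $(0,b)$. Thus $\Gamma(b)\geq0$ for all $b$.

Conversely, suppose $\Gamma\geq0$. We have $U_a'(y)-U_b'(y)=\int_a^bk'(x,y)\,\omega_v(\dd x)$, and $\omega_v$ has no atoms. The chain rule gives
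$$\log\frac{U_a'(y)}{U_b'(y)}=\int_a^bh(x,y)\,\omega_v(\dd x),\qquad a<b,$$
so $U_a'/U_b'$ decreases on $[0,\infty)$. Let $g$ be a bounded unimodal density with compact support. For $0<t<\sup g$, let $[a_t,b_t]$ be the closure of $\{g>t\}$. These nested compact intervals have a common point $e$. Then
$$\frac{f'(y)}{U_e'(y)}=\int_0^{\sup g}\left[\frac{U_{a_t}'(y)}{U_e'(y)}-\frac{U_{b_t}'(y)}{U_e'(y)}\right]\dd t$$
decreases on $[0,\infty)$. Also $f'(y)>0$ for $y\leq0$, because $k'(x,y)>0$ there. Hence $f$ is unimodal, and part (ii) follows.

For the last two parts put $s=v(a)$, $\ell=a^2/s$, $R=aS_a/s$, and $\Psi(r)=(1-r)e^r$. Then
$$\Gamma(a)=E\left[\Psi(R)e^{-R^2/(2\ell)}\right].$$
By Brownian scaling we may take
$$R=\sup_{t\geq0}\{W_t-d_a(t)\},\qquad d_a(t)=\ell\left[\frac{m(s+st/\ell)}{m(s)}-1\right].$$
The variable $R_\gamma=\sup_{t\geq0}(W_t-\gamma t)$ is exponential with rate $2\gamma$, so
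\begin{equation}
\label{expo}
E\Psi(R_\gamma)=\frac{4\gamma(\gamma-1)}{(2\gamma-1)^2},\qquad\gamma>\frac12.
\end{equation}

If $v(x)/x$ decreases, then $m(t)/t$ increases. Hence $d_a(t)\geq t$ and $R\leq R_1$. The function $\Psi$ decreases on $[0,\infty)$ and changes sign at $1$. Therefore
$$\Gamma(a)\geq e^{-1/(2\ell)}E\Psi(R)\geq e^{-1/(2\ell)}E\Psi(R_1)=0,$$
and part (iii) follows from part (ii).

Under the assumption of part (iv), $tm'(t)/m(t)\to\gamma$ for some $\gamma\in(1/2,1)$. As $a\to\infty$ we have $\ell\to\infty$ by (\ref{cond}), and so $d_a(t)\to\gamma t$ locally uniformly. Fix $\gamma'\in(1/2,\gamma)$. For all large $a$ and all $t\geq0$,
$$d_a(t)\geq\ell\left[(1+t/\ell)^{\gamma'}-1\right]\geq(1+t)^{\gamma'}-1.$$
Since $W_t=o(t^{\gamma'})$, the suprema defining $R$ are attained in a common compact set, depending on the path. Thus $R\to R_\gamma$ almost surely. As $\Psi\leq1$, Fatou's lemma and (\ref{expo}) give $\limsup_{a\to\infty}\Gamma(a)\leq E\Psi(R_\gamma)<0$. Parts (i) and (ii) now yield part (iv).
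\end{proof}

{\bf Remark}. By (\ref{exit}), $\int_0^\infty k(x,y)\,\omega_v(\dd x)=1$ for $y>0$, which generalizes (\ref{yu}). The other ingredient of Yu's proof, total positivity, is not available in part (iii). Take $v(x)=x^{2H}$ with $H<1/2$, and put $t=-1/v(x)$ and $b(t)=|t|^{1-1/(2H)}$. Up to a positive factor depending only on $t$, the kernel is $\exp[b(t)y+ty^2/2]$. Hence
$$\det\left(\partial_t^i\partial_y^jk\right)_{0\leq i,j\leq2}=k^3\left[2(y+b'(t))^3-b''(t)\right].$$
For small fixed $x$, this is negative when $y>0$ is small and positive when $y$ is large. So $k$ is not sign regular of order three on $x,y>0$.

\begin{proof}[Proof of Corollary~\ref{coro1}]
The variable $(Y-\mu)/\beta$ has the form (\ref{mix}) with $v(x)=(\sigma/\beta)^2x^{2H}$, which satisfies (\ref{cond}). Apply Theorem~\ref{thm2} and parts (i), (iii) and (iv) of Theorem~\ref{thm3}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro2}]
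We follow Yu's reduction to the line through $\mu$ in the direction $\beta$. A linear transformation gives $\mu=0$ and $A=I_p$. For $z$ orthogonal to $\beta$ the density of $Y$ satisfies $f(\beta t+z)\leq f(\beta t)$. Hence each local maximum of $t\mapsto f(\beta t)$ gives a local maximum of $f$. With $v(x)=x/\|\beta\|^2$,
$$f(\beta t)=C\int_0^\infty k(x,t)\,w(x)g(x)\,\omega(\dd x),\qquad\omega(\dd x)=\frac{x^{-(p-1)/2}}{w(x)}\,\dd x.$$
For compactly supported $g$ this function is continuous and vanishes at $\pm\infty$, so it is unimodal if it has only one local maximum. The assumption therefore makes $\omega$ admissible. Lebesgue measure is admissible by Theorem~\ref{thm1}, and by Theorem~\ref{thm3}(i) the two measures are proportional.
\end{proof}

\end{document}
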